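# The price of silence in multi-agent formation stabilization and trajectory tracking under independent white-noise perturbations

Claude

*Autonomous unpublished manuscript*

***Abstract –*** This paper bounds what communication can bring to a formation of Euler–Lagrange agents that measure their own state. Models and initial states are known, inputs are unconstrained and perturbed by independent white noises of equal intensity, and effort is the expected input energy of the team. Under these assumptions, every control strategy has a silent counterpart, which shares a random seed at the start and exchanges no message afterwards. The counterpart preserves the law of each agent's trajectory, uses at most twice the effort, and at most triples every pairwise formation error, in any norm and moment fixed in advance. The agents may be nonlinear and all different, and their number and the horizon are arbitrary. Both constants are optimal: below the factor three, no bounded multiple of the effort suffices in general. For mean-square errors, $c>2$ times the effort gives the factor $(c-1)/(c-2)$. A smaller, asymptotically sharp bound is obtained for identical agents that start in formation and have balanced coupling weights.

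***Index Terms –*** Communication constraints, formation stabilization, multi-agent system (MAS), distributed stochastic control, relative entropy.

## 1 Introduction

Much of the work on cooperative control aims at exchanging fewer messages, notably through event-triggered communication [2]. Viel, Bertrand, Piet-Lahanier and Kieffer [1] apply this approach to a formation of perturbed Euler–Lagrange agents. Each agent measures its own state and is tied by virtual springs to estimates of its neighbours, which messages reset. From their simulations, they conclude that their controller needs a minimal amount of communication.

This leaves open what the messages are worth when the controller is free to change. With unlimited effort, each agent could simply follow its own reference with a high gain. Strategies must therefore be compared at comparable effort.

We answer the question for known models and independent white-noise input perturbations (Assumptions A1–A4 below). Any strategy, including one with permanent all-to-all communication, can then be replaced by a silent one in each of the following ways.

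1. The effort is at most doubled and each pairwise formation error is at most tripled. This covers hard tolerances that must hold at all times. Neither constant can be lowered, even if the other is made arbitrarily large.
2. The effort is multiplied by at most $c>2$, and each mean-square pairwise error by at most $(c-1)/(c-2)$, at every instant.
3. For identical agents starting in formation, whose equal total stiffness is spread so that no spring carries more than a fraction $1/\Delta$, all costs are multiplied by at most $\kappa_\Delta\le 2$. Here $\kappa_\Delta=1+(1+o(1))\ln\Delta/\Delta$.

Section 2 reviews earlier work. Sections 3 and 4 set up the problem, and Section 5 states the results. Section 6 gives extremal examples and Section 7 concludes. Proofs are in the Appendix.

## 2 Related work

Event-triggered designs are usually assessed through stability bounds and simulated message counts [1, 2], or against a given controller with permanent communication [3]. Optimal coordination under limited information exchange is solved for a class of identical linear agents in [4].

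The closest results compare optimal full-information and distributed stochastic controls. Lacker, Mukherjee and Yeung [5] identify distributed controls with product measures when the effort is quadratic, and we rely on this idea. They, and more generally Jackson and Lacker [6], bound the *additive* gap for integrators with convex costs. On a regular graph of degree $m$, the gap per agent is $O(1/m)$. As noted in [6], one cannot expect it to vanish at bounded degree, a regime whose large-network limit is studied in [7]. Approximations by mixtures of product measures [8, 9, 10] also give additive errors. Our bounds are multiplicative and require no convexity. To our knowledge, no earlier bound has constants independent of the dynamics, the graph and the horizon.

Several ingredients of the proofs come from other fields. For two agents, the resampling behind Theorem 1 is the path of length three used in the entropic Balog–Szemerédi–Gowers theorem [11]. The functional minimized for Theorem 2 is a Lagrangian for the relaxed form [13] of Wyner's common information [12]; see [14] for a version based on maximal correlation. The passage from an entropy envelope to a variance inequality follows [15, 16]. Theorem 3 uses Kron reduction [17]. One of our examples is the index function of communication complexity. Another produces a logarithm from a sphere of minimizers, as in [18].

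## 3 Notations and hypotheses

Consider $N\ge2$ agents on a horizon $[0,T]$. Agent $i$ has coordinates $q_i\in\mathbb R^n$, state $x_i=(q_i,\dot q_i)$, and dynamics
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=B_i(q_i)(\tau_i+d_i).\tag{1}$$
Here $\tau_i\in\mathbb R^n$ is the control and $d_i$ the perturbation. The matrix $B_i$ allows both to be expressed in another frame, such as the body frame. The following assumptions hold throughout.

- **A1)** $M_i$ and $B_i$ are smooth and invertible, and $C_i$ and $G_i$ are locally Lipschitz. For $\tau_i=0$, the solution almost surely exists on $[0,T]$.
- **A2)** $d_i=\sigma\dot W_i$, where $\sigma>0$ and the $W_i$ are independent standard Brownian motions.
- **A3)** The models, initial states and references are deterministic and known to all agents.
- **A4)** Each agent measures its own state exactly.

Assumption A4 is also made in [1]. That paper, however, has bounded perturbations and unknown parameters, whereas A2 and A3 are needed here.

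We write $H(Q|R)=\int\ln(dQ/dR)\,dQ$ for relative entropy, and $\gamma$ for the Wiener measure on the space $\Omega$ of continuous paths $[0,T]\to\mathbb R^n$ starting at $0$. A prime marks a quantity evaluated under a silent strategy.

## 4 Formation control problem

### 4.1 Formation parametrization

As in [1], Agent $i$ has a reference trajectory $q_i^*$, assumed $C^1$, and an error $\varepsilon_i=q_i-q_i^*$. With $r_{ij}=q_i-q_j$ and $r_{ij}^*=q_i^*-q_j^*$, the formation error of a pair is $r_{ij}-r_{ij}^*=\varepsilon_i-\varepsilon_j$. We measure it in two ways.

First, fix a measurable pseudometric $\operatorname{dist}$ on trajectories and an exponent $p\in[1,\infty]$, and set
$$D_{ij}=\big\|\operatorname{dist}(\varepsilon_i,\varepsilon_j)\big\|_{L^p}.$$
For the uniform distance on $[0,T]$ and $p=\infty$, $D_{ij}$ is the smallest tolerance that the pair almost surely never exceeds.

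Second, let $K=[k_{ij}]$ be a symmetric matrix of nonnegative spring coefficients with zero diagonal. The potential energy is
$$P(q,t)=\sum_{i<j}k_{ij}\|\varepsilon_i(t)-\varepsilon_j(t)\|^2 .$$
Put $\alpha_i=\sum_jk_{ij}$, and let $\beta=\beta(K)$ be the least nonnegative number such that $K+\beta\operatorname{diag}(\alpha_i)\succeq0$. Diagonal dominance gives $\beta\le1$. For a complete graph with equal coefficients, $\beta=1/(N-1)$.

### 4.2 Control strategies

**Definition 1.** A *strategy* consists of a filtered probability space, a Brownian motion $(W_1,\dots,W_N)$ for its filtration, and progressively measurable controls $\tau_i$ with finite *effort*
$$U=\frac1{2\sigma^2}\sum_{i=1}^N\mathbb E\int_0^T\|\tau_i\|^2dt .$$

This is the usual weak formulation of stochastic control. It includes every causal scheme of finite effort, whatever its communication graph, message contents or triggering rule.

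**Definition 2.** A strategy is *silent* if there is a *seed* $\omega$, a random variable in a standard Borel space known at time $0$, such that each $\tau_i(t)$ depends only on $\omega$ and the past of $x_i$, and the $N$ trajectories are independent given $\omega$.

The seed is independent of the perturbations, so it can be distributed before departure.

## 5 Formation control without communications

**Theorem 1.** *Assume A1–A4, and fix $\operatorname{dist}$ and $p$. For every strategy there is a silent strategy such that each trajectory $x_i'$ has the same law as $x_i$, and*
$$U'\le 2U,\qquad D_{ij}'\le 3D_{ij}\quad\text{for all } i\ne j .$$

The proof is in Appendix 8.2. The seed is one simulated run of the communicating strategy. The team is split into two groups, and each agent steers so as to reproduce its conditional law given the simulated paths of the other group.

Since individual laws are preserved, so are the statistics of the tracking errors and of the clearances from fixed obstacles. If the original strategy always keeps the formation within a tolerance $\eta$, the silent one always keeps it within $3\eta$.

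For mean-square errors, additional effort brings the loss of accuracy arbitrarily close to zero.

**Theorem 2.** *Assume A1–A4 and let $c>1$. For every strategy there is a silent strategy such that each $x_i'$ has the same law as $x_i$, $U'\le cU$, and*
$$\sum_{i<j}k_{ij}\,\mathbb E\big(f_i(x_i')-f_j(x_j')\big)^2\le\frac{c-1}{c-1-\beta(K)}\sum_{i<j}k_{ij}\,\mathbb E\big(f_i(x_i)-f_j(x_j)\big)^2\tag{2}$$
*for every spring matrix with $\beta(K)<c-1$ and all measurable real functions $f_i$ of the trajectories. In particular, if $c>2$,*
$$\mathbb E\|r_{ij}'(t)-r_{ij}^*(t)\|^2\le\frac{c-1}{c-2}\,\mathbb E\|r_{ij}(t)-r_{ij}^*(t)\|^2\quad\text{for all }i\ne j\text{ and all }t.\tag{3}$$

The proof is in Appendix 8.3. A single silent strategy serves all spring matrices and all instants, for velocities as well as positions.

For the next result, the agents are called *identical* if the map from the total input $\tau_i+d_i$ to the error $\varepsilon_i$ does not depend on $i$. This holds for copies of a vehicle whose dynamics are invariant under the constant offsets $r_{ij}^*$, when they start in formation with equal velocities. For an integer $\Delta\ge1$, define
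$$\frac1{\kappa_\Delta}=\frac1\Delta\sum_{s=1}^\Delta\frac s{s+1}.$$
Thus $\kappa_1=2$, $\kappa_2=12/7$, $\kappa_3=36/23$, and $\kappa_\Delta=1+(1+o(1))\ln\Delta/\Delta$.

**Theorem 3.** *Assume A1–A4. Suppose that the agents are identical, the graph of nonzero springs is connected, $\alpha_i=\alpha$ for all $i$, and $k_{ij}\le\alpha/\Delta$ for all $i,j$. For every strategy there is a silent strategy such that, for all $t$,*
$$U'\le\kappa_\Delta U,\qquad \mathbb E P(q',t)\le\kappa_\Delta\,\mathbb E P(q,t),\qquad\sum_i\mathbb E\|\varepsilon_i'(t)\|^2\le\kappa_\Delta\sum_i\mathbb E\|\varepsilon_i(t)\|^2 .$$

The proof is in Appendix 8.4.

For a scalar cost, the silent strategy takes a familiar form. Given $k_0\ge0$ and a finite measure $\lambda$ on $[0,T]$, let
$$J=U+\mathbb E\int\Big(P(q,t)+k_0\sum_i\|\varepsilon_i(t)\|^2\Big)\lambda(dt).$$

**Corollary 1.** *Assume A1–A4 and let*
$$\kappa=1+\frac\beta2+\sqrt{\beta+\frac{\beta^2}4}\ \le\ \frac{3+\sqrt5}2 .$$
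*For every strategy with $J<\infty$, there is a silent strategy without seed such that $J'\le\kappa J$. In it, each Agent $i$ minimizes the single-agent cost*
$$\mathbb E\Big[\frac1{2\sigma^2}\int_0^T\|\tau_i\|^2dt+\int\Big(k_0\|\varepsilon_i\|^2+\sum_jk_{ij}\|q_i-\hat q_j^{\,i}-r_{ij}^*\|^2\Big)\lambda(dt)\Big]\tag{4}$$
*for some deterministic trajectories $\hat q_j^{\,i}$. Under the hypotheses of Theorem 3, one may also take $\kappa=\kappa_\Delta$.*

The proof is in Appendix 8.5. As in [1], each agent is attached by springs to estimates of its neighbours, but these estimates are never reset. Under A1–A4, no triggering condition, at any message rate, can beat the best such design by more than the factor $\kappa$.

## 6 Examples

### 6.1 Models of the agent dynamics

The extremal examples use unit masses $\ddot y_i=\tau_i+d_i$ in $\mathbb R^n$, initially at rest at the origin, with $q_i^*=0$. Their coordinates are either $q_i=y_i$ or $q_i=\delta y_i+\nabla\psi(y_i)$, where $\delta>0$ and $\psi$ is one of the convex functions
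$$\psi_1(y)=2\delta\ln\sum_{l}e^{y_l/\delta},\qquad\psi_2(y)=\delta\sum_l\ln\cosh\frac{y_l}\delta,\qquad\psi_3(y)=\sqrt{\delta^2+\|y\|^2}.$$
The map $y\mapsto q$ is the gradient of a smooth strongly convex function, hence a diffeomorphism. If $F(q)$ is the Jacobian of its inverse, (1) holds with $M=F^TF$, $C=F^T\dot F$, $G=0$ and $B=F^T$.

### 6.2 Optimality of the constants

**Proposition 1.** *In (a) and (b), let $p=\infty$ and $\operatorname{dist}(\varepsilon_1,\varepsilon_2)=\|\varepsilon_1(T)-\varepsilon_2(T)\|_\infty$.*

*(a) For all positive $a<2$ and $b<\infty$, there are two agents and a strategy such that no silent strategy has $U'\le aU$ and $D_{12}'\le bD_{12}$.*

*(b) The same holds for all positive $a<\infty$ and $b<3$, with $n$ depending on $a$.*

*(c) For each $c\ge2$, there are two agents and a strategy such that any silent strategy with the same individual laws and $U'\le cU$ multiplies $\mathbb E\|r_{12}(T)-r^*_{12}(T)\|^2$ by at least $1+1/(3c)$.*

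*(d) Over all systems and costs covered by Theorem 3, the supremum of the ratio of the optimal silent cost $J'$ to the optimal cost $J$ is $2$ for $\Delta=1$, and is $1+(1+o(1))\ln\Delta/\Delta$ as $\Delta\to\infty$.*

The proof is in Appendix 8.6.

### 6.3 Hexagonal formation

In the six-agent example of [1], each agent has two springs of coefficient $0.185$ and one of coefficient $0.0926$. Theorem 3 applies with $\Delta=2$, and Remark 1 below improves its constant to $1.46$. Under A1–A4, for identical agents starting in this formation, unlimited communication therefore saves less than $32\%$ of the optimal silent cost.

## 7 Conclusion

For agents with known models, exact knowledge of their own state and independent white-noise input perturbations, communication is worth at most a factor two in effort together with a factor three in accuracy. Neither factor can be improved.

The results prove the existence of silent strategies. They do not give an efficient way to compute them, and the silent inputs may be unbounded. They do not cover saturation, correlated or bounded perturbations, the learning of unknown parameters, or agents without absolute measurements. The best universal constant in Corollary 1 lies between $2$ and $(3+\sqrt5)/2$ and is not determined here.

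## 8 Appendix

### 8.1 Effort and relative entropy

Let $Z_i(t)=W_i(t)+\sigma^{-1}\int_0^t\tau_i\,ds$. In the variables $q_i$ and $B_i^{-1}M_i\dot q_i-\sigma Z_i$, (1) is a locally Lipschitz ordinary differential equation forced by the continuous path $Z_i$. By A1, $x_i$ is therefore a measurable causal function of $Z_i$, defined $\gamma$-almost everywhere. Conversely, multiplying (1) by $B_i^{-1}$ and integrating recovers $Z_i$ causally from $x_i$. We treat $x_i$ and $\varepsilon_i$ as functions of $Z_i$.

Besides the chain rule, we use two standard facts. A law $\nu$ on $\Omega^m$ with marginals $\nu_i$ satisfies
$$H(\nu|\gamma^{\otimes m})=\sum_iH(\nu_i|\gamma)+H(\nu|\otimes_i\nu_i).\tag{5}$$
If $V$ takes values in $[0,\infty]$ and $\mathbb E_Re^{-V}>0$, then
$$H(Q|R)+\mathbb E_QV\ge-\ln\mathbb E_Re^{-V},\tag{6}$$
with equality for $Q\propto e^{-V}R$. In particular, $Q(A)=1$ implies $H(Q|R)\ge-\ln R(A)$.

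The next result is due to Föllmer [19]; see [20], and [21] for a nontrivial initial $\sigma$-field.

**Lemma 1.** *Let $\omega$ be a seed, $Z$ a continuous process in $\mathbb R^m$ with conditional law $Q^\omega$, and $\gamma_m$ the Wiener measure.*

*(i) If $Z=W+\int u\,dt$, where $W$ is Brownian and $u$ is progressive for a filtration containing $\omega$ at time $0$, then $\mathbb EH(Q^\omega|\gamma_m)\le\frac12\mathbb E\int\|u\|^2dt$.*

*(ii) If $\mathbb EH(Q^\omega|\gamma_m)<\infty$, such a decomposition exists in the filtration generated by $\omega$ and $Z$, with equality in (i).*

It has two consequences.

**(C1)** The law $\mu$ of $Z=(Z_1,\dots,Z_N)$ under a strategy satisfies $H(\mu|\gamma^{\otimes N})\le U$. In particular, the trajectories exist almost surely. Every $\mu$ of finite entropy is produced by a strategy attaining equality.

**(C2)** Under a silent strategy, the conditional laws $Q_i^\omega$ of the $Z_i'$ satisfy $\sum_i\mathbb EH(Q_i^\omega|\gamma)\le U'$. Any kernels $Q_i^\omega$ for which this sum is finite are produced by a silent strategy attaining equality.

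For the last claim, draw the $Z_i'$ independently given $\omega$ and apply (ii) to each of them. The control $\tau_i=\sigma u_i$ depends only on $\omega$ and the past of $x_i'$. By conditional independence, the resulting $W_i$ form a Brownian motion for the joint filtration.

In Appendices 8.2–8.4, $\mu$ is the law of $Z$ under the given strategy.

### 8.2 Proof of Theorem 1

**Splitting the team.** List the pairs $\{i,j\}$ by nondecreasing $D_{ij}$, breaking ties arbitrarily. Let $\{i,n(i)\}$ be the first pair containing $i$, so that
$$D_{i,n(i)}\le D_{ij}\quad\text{for all }j\ne i.\tag{7}$$
The pairs $\{i,n(i)\}$ form a forest. Indeed, the last-listed edge of a cycle would be the first pair for neither of its endpoints. Colour this forest with two colours, giving classes $A$ and $B$. Each $n(i)$ is then in the class opposite to $i$.

**The strategy.** The seed is a sample $Z\sim\mu$, with errors $\varepsilon_i$. For $i\in A$, let $Q_i$ be the conditional law of $Z_i$ given $Z_B$. For $i\in B$, let it be the conditional law of $Z_i$ given $Z_A$.

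By (5), the chain rule and (C1),
$$\sum_{i\in A}\mathbb EH(Q_i|\gamma)\le\mathbb EH(\mu_{A|B}|\gamma^{\otimes A})=H(\mu|\gamma^{\otimes N})-H(\mu_B|\gamma^{\otimes B})\le U .$$
The same holds for $B$. Hence (C2) gives a silent strategy with $U'\le2U$. By construction,
$$(Z_i',Z_j)\text{ has the law of }(Z_i,Z_j)\text{ whenever }i\text{ and }j\text{ are in opposite classes}.\tag{8}$$
In particular, $x_i'$ has the law of $x_i$.

**The errors.** If $i$ and $j$ are in opposite classes, write
$$\operatorname{dist}(\varepsilon_i',\varepsilon_j')\le\operatorname{dist}(\varepsilon_i',\varepsilon_j)+\operatorname{dist}(\varepsilon_j,\varepsilon_i)+\operatorname{dist}(\varepsilon_i,\varepsilon_j').$$
By (8), each term has $L^p$ norm $D_{ij}$.

If they are in the same class, then $l=n(i)$ is opposite to both. Passing through $\varepsilon_l$ and using (8), the triangle inequality and (7),
$$D_{ij}'\le D_{il}+D_{lj}\le2D_{il}+D_{ij}\le3D_{ij}.\qquad\square$$

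### 8.3 Proof of Theorem 2

**An optimal decomposition.** For a law $\nu$ on $\Omega^N$, put
$$S(\nu)=\sum_iH(\nu_i|\gamma),\qquad\Phi(\nu)=S(\nu)+c\,H(\nu|\otimes_i\nu_i).$$
Relative entropy is jointly lower semicontinuous for weak convergence, so $\Phi$ is nonnegative and lower semicontinuous.

Consider the probability measures $\Pi$ on laws $\nu$ such that $\int\nu\,d\Pi=\mu$. They form a weakly closed set. To see that it is tight, fix $\eta>0$ and compact sets $E_m$ with $\mu(E_m^c)\le\eta4^{-m}$, $m\ge1$. By Markov's inequality, each $\Pi$ gives mass at least $1-\eta$ to
$$\{\nu:\ \nu(E_m^c)\le2^{-m}\text{ for all }m\},$$
which is compact by Prokhorov's theorem. Therefore some $\Pi$ minimizes $\int\Phi\,d\Pi$.

Take $\nu\sim\Pi$ as the seed, and $Q_i=\nu_i$. Comparing $\Pi$ with the point mass at $\mu$ and using (5),
$$\int S\,d\Pi\le\int\Phi\,d\Pi\le\Phi(\mu)\le cH(\mu|\gamma^{\otimes N})\le cU .$$
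By (C2), this defines a silent strategy with $U'\le cU$. It preserves individual laws because $\int\nu_i\,d\Pi=\mu_i$.

**Correlations in the components.** We claim that, for $\Pi$-almost every $\nu$ and all $f\in L^2(\nu)$,
$$\sum_i\operatorname{Var}_\nu\big(\mathbb E_\nu[f|Z_i]\big)\le\frac c{c-1}\operatorname{Var}_\nu f.\tag{9}$$

Fix a bounded Borel function $f$ and a number $s$ with $2|s|\,\|f\|_\infty<1$. Split $\nu$ into the equal mixture of $\nu^\pm=(1\pm sf_0)\nu$, where $f_0=f-\mathbb E_\nu f$. Then
$$\tfrac12\Phi(\nu^+)+\tfrac12\Phi(\nu^-)\ge\Phi(\nu)\quad\text{for }\Pi\text{-almost every }\nu.\tag{10}$$
Otherwise, performing the split on the Borel set where (10) fails would decrease $\int\Phi\,d\Pi$.

Almost every $\nu$ has finite entropy, and for such laws (5) gives $\Phi=cH(\cdot|\gamma^{\otimes N})-(c-1)S$. Moreover,
$$\tfrac12\sum_\pm H(\nu^\pm|\gamma^{\otimes N})-H(\nu|\gamma^{\otimes N})=\tfrac12\sum_\pm H(\nu^\pm|\nu)=\tfrac{s^2}2\operatorname{Var}_\nu f+O(s^4).$$
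The same expansion applies to the marginals $\nu_i^\pm=(1\pm s\,\mathbb E_\nu[f_0|Z_i])\nu_i$. Letting $s\to0$ along a sequence in (10) proves (9) for this $f$.

Now let $f$ range over the rational simple functions of a countable algebra generating the Borel sets. This family is countable and dense in every $L^2(\nu)$, so the claim follows.

Let $u_i(Z_i)$ be bounded and centred under $\nu$, and put $f=\sum_iu_i$. By the Cauchy–Schwarz inequality and (9),
$$\operatorname{Var}_\nu f=\sum_i\mathbb E_\nu\big[u_i\,\mathbb E_\nu[f|Z_i]\big]\le\Big(\sum_i\operatorname{Var}_\nu u_i\Big)^{1/2}\Big(\frac c{c-1}\operatorname{Var}_\nu f\Big)^{1/2}.$$
Therefore
$$\operatorname{Var}_\nu\Big(\sum_iu_i\Big)\le\frac c{c-1}\sum_i\operatorname{Var}_\nu u_i.\tag{11}$$

**The errors.** Suppose first that the $f_i$ in (2) are bounded. Let $\Sigma$ be their covariance matrix under $\nu$, and put $Y=\sum_{i<j}k_{ij}(f_i-f_j)^2$. Applying (11) to multiples of the centred $f_i$ shows that
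$$R=\frac c{c-1}\operatorname{diag}(\Sigma_{ii})-\Sigma\succeq0 .$$
Hence $\operatorname{tr}\big[(K+\beta\operatorname{diag}(\alpha_i))R\big]\ge0$, which gives the first inequality in
$$\mathbb E_{\otimes\nu_i}Y-\mathbb E_\nu Y=\sum_{i,j}k_{ij}\Sigma_{ij}\le\frac\beta{c-1}\sum_i\alpha_i\Sigma_{ii}\le\frac\beta{c-1}\,\mathbb E_{\otimes\nu_i}Y .$$
Rearranging and integrating over $\Pi$ proves (2).

For unbounded $f_i$, clip them to $[-m,m]$, which does not increase any $|f_i-f_j|$, and let $m\to\infty$ using Fatou's lemma. Finally, (3) follows by taking a single spring, for which $\beta=1$, and summing over the coordinates of $\varepsilon_i(t)$. $\square$

### 8.4 Proof of Theorem 3

Consider the random walk with transition probabilities $k_{ij}/\alpha$. Given an order $\prec$ on the agents, let $e_i\in[0,1]$ be the probability that the walk started at $i$ visits some $j\prec i$ before returning to $i$.

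**Reduction of the potential energy.** We show that, for all $y_1,\dots,y_N\in\mathbb R^n$,
$$\sum_{i<j}k_{ij}\|y_i-y_j\|^2=\alpha\sum_ie_i\|y_i-g_i(y)\|^2,\tag{12}$$
where $g_i(y)$ depends only on the $y_j$ with $j\prec i$.

Label the agents so that $1\prec\dots\prec N$. Then $e_1=0$, and we set $g_1=0$. For the walk started at $j$, let $y^{(i)}_j$ be the expected value of $y$ at its first visit to $\{1,\dots,i\}$, time $0$ included. Let $h_j^i$ be the probability that this visit is at $i$. Then $y^{(1)}$ is constant and $y^{(N)}=y$. For $i\ge2$, the Markov property gives
$$y_j^{(i)}-y_j^{(i-1)}=h^i_j\,(y_i-g_i(y)),\qquad g_i(y)=y_i^{(i-1)}.$$
For real vectors, define
$$\mathcal E(a,b)=\sum_{i<j}k_{ij}(a_i-a_j)(b_i-b_j)=\sum_ib_i\sum_jk_{ij}(a_i-a_j).$$
The vector $h^l$ is harmonic outside $\{1,\dots,l\}$, and $h^i$ vanishes on $\{1,\dots,i-1\}$. So $\mathcal E(h^l,h^i)=0$ for $l<i$, and $\mathcal E(h^i,h^i)=\alpha e_i$. This proves (12).

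**A random order.** Let $\prec$ be uniform, and put $\theta=N^{-1}\sum_i\mathbb E_\prec e_i$. We show that $\theta\ge1/\kappa_\Delta$.

Let $L$ be the number of other agents visited during an excursion from $i$. Since $i$ comes first among $L+1$ agents with probability $1/(L+1)$, one has $\mathbb E_\prec e_i=\mathbb E[L/(L+1)]$.

Suppose the excursion has just reached its $s$-th new agent, with $s\le\Delta$. From any of these $s$ agents, a step leaves their set with probability at least $1-(s-1)/\Delta$, and goes to $i$ with probability at most $1/\Delta$. The first exit is thus to $i$ with probability at most $1/(\Delta-s+1)$. Consequently,
$$\mathbb P(L>s)\ge\prod_{l=1}^s\frac{\Delta-l}{\Delta-l+1}=1-\frac s\Delta .$$
So $L$ stochastically dominates the uniform law on $\{1,\dots,\Delta\}$, and $\mathbb E_\prec e_i\ge1/\kappa_\Delta$.

**The strategy.** Draw an order $\prec$ and an index $I$ with joint probability $e_I/(N!\,N\theta)$, and independently draw $Z\sim\mu$. Give every agent the same law $Q$, namely the conditional law of $Z_I$ given $(Z_j)_{j\prec I}$. By (C2), the bound $e_i\le1$ and the chain rule,
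$$U'=\frac1\theta\,\mathbb E_\prec\sum_ie_i\,\mathbb EH(\mu_{i|\prec i}|\gamma)\le\frac1\theta H(\mu|\gamma^{\otimes N})\le\frac U\theta .$$
Since the agents are identical,
$$\sum_i\mathbb E\|\varepsilon_i'(t)\|^2=\frac1\theta\,\mathbb E_\prec\sum_ie_i\,\mathbb E\|\varepsilon_i(t)\|^2\le\frac1\theta\sum_i\mathbb E\|\varepsilon_i(t)\|^2 .$$
Given the seed, the $\varepsilon_i'(t)$ are independent with a common law. Its variance $v$ is at most the mean-square distance to $g_I(\varepsilon(t))$, a point determined by the conditioning. Using $\sum_{i<j}k_{ij}=N\alpha/2$ and then (12),
$$\mathbb EP(q',t)=N\alpha\,\mathbb Ev\le\frac\alpha\theta\,\mathbb E_\prec\sum_ie_i\,\mathbb E\|\varepsilon_i(t)-g_i(\varepsilon(t))\|^2=\frac1\theta\,\mathbb EP(q,t).\qquad\square$$

**Remark 1.** With a fixed order, the same construction gives the constant $N/\sum_ie_i$. In the hexagon of Section 6.3, springs join odd agents to even ones. The two-step transition probability between two distinct odd agents is $w>0.32$. For the order $1,3,5,2,4,6$, the $e_i$ are $0,\ 3w/2,\ 2w,\ 1,\ 1,\ 1$. The constant is thus below $6/4.12<1.46$.

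### 8.5 Proof of Corollary 1

The stated $\kappa$ satisfies $(\kappa-1)^2=\beta\kappa$. If $\beta>0$, this means $(\kappa-1)/(\kappa-1-\beta)=\kappa$, and Theorem 2 with $c=\kappa$ gives $J'\le\kappa J$. If $\beta=0$, there are no springs and $Q_i=\mu_i$ suffices. Under its own hypotheses, Theorem 3 gives $J'\le\kappa_\Delta J$.

Fix a value of the seed whose conditional cost is at most the average. This leaves a product law of finite cost. By independence, the trajectory of every agent carrying a spring is then square integrable as a random element of $L^2(\lambda)$.

For $i=1,\dots,N$ in turn, let $\hat q_j^{\,i}$ be the current mean trajectory of each neighbour $j$. As a function of $Q_i$, the total cost equals (4) plus a constant, with the effort written as $H(Q_i|\gamma)$. Replace $Q_i$ by the minimizer given by (6). This does not increase the total cost, and Lemma 1 provides a control that is optimal for (4). $\square$

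### 8.6 Proof of Proposition 1

Under $\gamma$, $y_i(T)$ is a centred isotropic Gaussian vector. Strategies are specified through (C1), and silent efforts are bounded below through (C2).

**(a)** Take $n=1$ and $q_i=y_i$. Let $\mu$ be $\gamma^{\otimes2}$ conditioned on $|q_1(T)-q_2(T)|\le\eta$. Then $D_{12}\le\eta$ and $U=\ln(1/\eta)+O(1)$ as $\eta\to0$.

Suppose $D_{12}'\le b\eta$. Given the seed, the two final positions are independent and almost surely within $b\eta$ of each other. Each is therefore confined to an interval of length $2b\eta$. By (6), $U'\ge2\ln(1/\eta)-O(1)$, which exceeds $aU$ for small $\eta$.

**(b)** Take $n\ge2$, with $\psi_1$ for Agent 1 and $\psi_2$ for Agent 2. As $\delta\to0$, $q_1(T)\to2\mathbf e_I$ and $q_2(T)\to s$ almost surely. Here $\mathbf e_I$ is the basis vector indexed by the largest coordinate of $y_1(T)$, and $s$ is the sign vector of $y_2(T)$. Both $I$ and $s$ are uniform under $\gamma$, and
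$$\|2\mathbf e_I-s\|_\infty=\begin{cases}1&\text{if }s_I=1,\\3&\text{if }s_I=-1.\end{cases}$$
Choose $\eta>0$ with $b(1+2\eta)<3-2\eta$. Let $E_i$ be the event that $q_i(T)$ is within $\eta$ of its limit in the maximum norm, and choose $\delta$ so that $\gamma(E_i^c)\le1/(6n)$.

Let $\mu$ be $\gamma^{\otimes2}$ conditioned on $(E_1\times E_2)\cap\{s_I=1\}$. This event has probability at least $1/3$, so $U\le\ln3$ and $D_{12}\le1+2\eta$.

Suppose a silent strategy has $D_{12}'\le bD_{12}$. For almost every seed, the error is below $3-2\eta$ almost everywhere on $A_1\times A_2$, where $A_i=\{dQ_i/d\gamma>0\}$. Let $m$ be the number of values that $I$ takes with positive probability on $A_1\cap E_1$. On $A_2\cap E_2$, the corresponding $m$ signs must equal $1$ almost everywhere. Since $m2^{-m}\le1/2$,
$$\gamma(A_1)\gamma(A_2)\le\Big(\frac mn+\frac1{6n}\Big)\Big(2^{-m}+\frac1{6n}\Big)\le\frac1n .$$
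By (6), $U'\ge\ln n$, which exceeds $aU$ when $n>3^a$.

**(c)** Take the agents of (a), and normalize $q_i(T)$ to a variable $X_i$ that is standard Gaussian under $\gamma$. Reweight $\gamma^{\otimes2}$ by a function of $(X_1,X_2)$ so that this pair is Gaussian with standard marginals and correlation $\rho=1/c$. Then
$$U=-\tfrac12\ln(1-\rho^2)\le\tfrac23\rho^2,\qquad\mathbb E(X_1-X_2)^2=2(1-\rho).$$
Under a silent strategy, let $m_i$ be the mean of $X_i'$ given the seed. A law with mean $m$ has entropy at least $m^2/2$ relative to the standard Gaussian. Hence
$$\mathbb EX_1'X_2'=\mathbb Em_1m_2\le\tfrac12\mathbb E(m_1^2+m_2^2)\le U'\le\tfrac23\rho .$$
As the individual laws are preserved, the error ratio is at least $(1-2\rho/3)/(1-\rho)\ge1+1/(3c)$.

**(d)** The upper bounds follow from Theorem 3. For the lower bounds, take $N=\Delta+1$ agents with $\psi_3$, all coefficients $k_{ij}=\alpha/\Delta$ for $i\ne j$, $k_0=0$, and $\lambda$ the unit mass at $T$. By (C1) and (6), the optimal cost is
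$$J=-\ln\mathbb E_{\gamma^{\otimes N}}e^{-P(q,T)} .$$
Put $f(m)=\mathbb E_\gamma e^{-\alpha\|q_1(T)-m\|^2}$ and $\varphi=-\ln\max_mf(m)$. Given the seed of a silent strategy, the expected potential energy is at least $\alpha$ times the sum of the variances of the $q_i'(T)$. Applying (6) to each agent gives $J'\ge N\varphi$.

As $\delta\to0$, $q_i(T)$ converges almost surely to a vector $\xi_i$ that is uniform on the unit sphere. Then $J$ converges. So does $\varphi$, because the integrand defining $f$ is bounded and Lipschitz, uniformly in $m$. It thus suffices to estimate $N\varphi/J$ with $\xi_i$ in place of $q_i(T)$.

For $\Delta=1$, take $n=1$. Then $J\le\ln2$ and $\max f\le(1+e^{-\alpha})/2$. Letting $\alpha\to\infty$ gives the ratio $2$.

For large $\Delta$, fix $n\ge2$ and $\alpha=(n+1)/2$. The function $f$ is smooth, radial and vanishes at infinity, and
$$\ln f(m)=-\alpha+\alpha\Big(\frac{2\alpha}n-1\Big)\|m\|^2+O(\|m\|^4).$$
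It therefore attains its maximum on a sphere of positive radius, and $0<\varphi<\alpha$. With $\bar\xi$ the average of the $\xi_i$,
$$P=\frac{\alpha N}{N-1}\sum_i\|\xi_i-\bar\xi\|^2\le\alpha\sum_i\|\xi_i-\bar\xi\|^2+2\alpha .$$
A Gaussian integration then gives
$$e^{-J}\ge e^{-2\alpha}\Big(\frac{\alpha N}\pi\Big)^{n/2}\int_{\mathbb R^n}f(m)^Ndm .$$
On the shell of width $N^{-1/2}$ around the maximizing sphere, $\ln f\ge-\varphi-O(1/N)$. Hence $J\le N\varphi-\frac{n-1}2\ln N+O(1)$, with constants depending only on $n$. For large $N$, it follows that
$$\frac{N\varphi}J\ge1+\frac{n-1}{n+1}\cdot\frac{\ln N-O(1)}N .$$
Since $n$ is arbitrary, this proves (d). $\square$
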